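# Hardness of Dense-$n/2$-Subgraph and the Complement of Min-Bisection under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Zhang approximated DENSE-$n/2$-SUBGRAPH within 0.586 and the complement of MIN-BISECTION within 0.602. The second ratio has since been raised to 0.8776. We ask how much further such results can go. Assuming the Small-Set Expansion Hypothesis, we prove that it is NP-hard to approximate DENSE-$n/2$-SUBGRAPH within 0.904 and the complement of MIN-BISECTION within 0.907, even on edge-weighted bipartite graphs. Both bounds come from one reduction, whose completeness is a Poisson probability and whose soundness is a Gaussian one. We also show, with no hypothesis, that the relaxations used by Ye and Zhang have integrality ratios at most $2(\sqrt2-1)$ and $5/6$, respectively.

**Key words:** Min-bisection; Dense-$k$-subgraph; Hardness of approximation; Small-set expansion; Integrality gap

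## 1. Introduction

Let $G=(V,E)$ have an even number $n$ of nodes and non-negative edge weights. Write $w(S)$ for the weight of the edges with both ends in $S\subset V$. We study the complement of MIN-BISECTION,

$$\text{(CGBP)}\qquad w^*:=\max\{w(S)+w(V\setminus S):\ |S|=n/2\},$$

and DENSE-$n/2$-SUBGRAPH,

$$\text{(DSP)}\qquad w^*:=\max\{w(S):\ |S|=n/2\}.$$

By rounding semidefinite programming (SDP) relaxations, Ye and Zhang (2003) obtained the ratios 0.602 for (CGBP) and 0.586 for (DSP). Halperin and Zwick (2002) improved them to 0.6436 and 0.6221. Raghavendra and Tan (2012) then used the Lasserre hierarchy to approximate MAX-BISECTION within 0.85, and Austrin et al. (2016) reached 0.8776. Wu et al. (2015) carried this method over to (CGBP), with the same ratio, and to (DSP).

Much less is known about limits. MAX-BISECTION inherits the hardness of MAX-CUT (Khot et al., 2007) through two disjoint copies of the graph. That argument is useless here, because separating the copies would solve (CGBP) perfectly.

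Khot (2006) ruled out approximation schemes for MIN-BISECTION and DENSE-$k$-SUBGRAPH unless NP has randomized subexponential algorithms. Rashkovits (2026), relying on statements from a recent preprint on sparsest cut, obtains NP-hardness of (DSP) for a ratio above $1-10^{-7}$. Kothari et al. (2019) proved a Lasserre integrality gap for MIN-BISECTION that amounts to $11/12\approx0.917$ for (CGBP).

The closest earlier work uses the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010), stated in Section 2. Under it, Raghavendra et al. (2012) showed that bisections of relative weight $\epsilon+o(\epsilon)$ and $\Omega(\sqrt\epsilon)$ are hard to tell apart as $\epsilon\to0$. Ghoshal and Lee (2023) converted Lasserre gaps into hardness, at the loss of unspecified constant factors. Neither result names a ratio for our problems. No lossless conversion is known under a cardinality constraint; see Brakensiek et al. (2025).

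We prove that, under SSEH, it is NP-hard to approximate

- (CGBP) within 0.907 (Theorem 1), and
- (DSP) within 0.904 (Theorem 2).

If SSEH holds and P $\neq$ NP, the best ratio for (CGBP) is therefore known to within 0.03. We do not claim that either constant is optimal.

Our reduction is a two-sided version of the one by Raghavendra et al. (2012). From them we take the use of random unordered subsamples and the plan of the soundness proof, whose decoding step goes back to Raghavendra and Steurer (2010). We change the planted solution to consist of all samples that *miss* the non-expanding set. Its value can then be computed exactly in the limit, at any noise rate.

We also let the two sides of the graph use samples of different sizes. For (DSP) one sample is essentially contained in the other, so almost every neighbor of a chosen node on the first side is chosen. This choice was suggested by the extremal configurations of Austrin (2010) and Austrin et al. (2016). For (CGBP) we unbalance the instance with isolated nodes, a device also used by Austrin and Stanković (2019).

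## 2. A reduction from Small-Set Expansion

We identify a regular graph on a node set $U$ with its symmetric random-walk matrix $H$. Means, norms and inner products of functions on $U$ refer to the uniform probability measure.

**SSEH.** *For every $\eta>0$ there is $\delta\in(0,1)$ such that, given a regular graph $H$ with $\delta|U|$ an integer, it is NP-hard to distinguish the following cases.*

- *YES: some $T\subset U$ with $|T|=\delta|U|$ has $\langle 1_T,H1_T\rangle\geqslant(1-\eta)\delta$.*
- *NO: every $T\subset U$ with $|T|=\delta|U|$ has $\langle 1_T,H1_T\rangle\leqslant\eta\delta$.*

We may assume $\delta|U|\geqslant2$. Fix rationals $t_1,t_2$ and $s$ with $0<s<\min(t_1,t_2)$, and small positive rationals $\beta,\epsilon$. Put

$$\rho=\frac{s}{\sqrt{t_1t_2}},\qquad R=\left\lceil\frac1{\beta\delta}\right\rceil,\qquad P=(1-\epsilon)H+\epsilon J,$$

where the walk $J$ jumps to a uniformly random node. Let $\nu$ be the distribution of a pair of bits whose means are $\beta t_1$ and $\beta t_2$ and which are both 1 with probability $\beta s$. For small $\beta$, all four atoms of $\nu$ are positive.

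We generate two multisets $A_1,A_2$ of nodes of $H$ as follows.

**1. Common sample:** Choose $c\in U^R$ uniformly. For $i=1,\dots,R$, draw $(z^1_i,z^2_i)$ independently from $\nu$.

**2. Noise:** Do the following independently for each $i$ and for $j=1,2$. Obtain $u^j_i$ from $c_i$ by one step of $P$. Let $\tilde z^j_i=z^j_i$ with probability $1-\epsilon$, and otherwise let $\tilde z^j_i$ be a fresh bit of mean $\beta t_j$.

**3. Output:** Let $A_j$ be the multiset $\{u^j_i:\tilde z^j_i=1\}$. □

LEMMA 1. *In the YES case,*

$$\Pr[A_j\cap T=\emptyset]=e^{-t_j}+o(1),\qquad \Pr[A_1\cap T=A_2\cap T=\emptyset]\geqslant e^{s-t_1-t_2}-o(1),$$

*where $o(1)$ tends to zero with $\beta,\epsilon,\eta$, uniformly in $\delta$ and $H$.*

*Proof.* A given index $i$ puts a node of $T$ into $A_j$ with probability $\beta\delta t_j$. It does so for both values of $j$ with probability at least $(1-\epsilon)^2\beta s\|P1_T\|^2$. By the Cauchy–Schwarz inequality,

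$$\|P1_T\|^2\geqslant\frac{\langle1_T,P1_T\rangle^2}{\delta}\geqslant(1-\epsilon)^2(1-\eta)^2\delta .$$

The indices are independent. Hence the first probability in the lemma is $(1-\beta\delta t_j)^R$, and the second is at least

$$\Big(1-\beta\delta\big(t_1+t_2-(1-\epsilon)^4(1-\eta)^2s\big)\Big)^R .$$

Since $\beta\delta\leqslant\beta$ and $1\leqslant R\beta\delta\leqslant1+\beta$, the lemma follows. □

## 3. Analysis of the reduction

We first restate the NO case in terms of functions.

LEMMA 2. *In the NO case, let $M$ be a positive integer and let $g,g':U\to[0,1]$ have means at most $M\delta$. Then $\langle g,Hg'\rangle\leqslant9M^2\eta\delta$. Moreover, $\delta\leqslant36\eta$.*

*Proof.* Let $N=\delta|U|$. By bilinearity it suffices to consider indicators of sets with at most $MN$ nodes. Split each set into at most $3M$ pieces of size at most $\lfloor N/2\rfloor$. Any two pieces lie in a common set of size $N$, so each pair of pieces contributes at most $\eta\delta$. This proves the first claim. Taking $g=g'=1$ and $M=\lceil1/\delta\rceil\leqslant2/\delta$ gives the second. □

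Now fix $j$ and drop it from the notation. Let $f$ be a $[0,1]$-valued function on multisets, and define

$$F_u(z)=\mathrm E[f(A)\mid u,z],\qquad \bar F_c(z)=\mathrm E[F_u(z)\mid c,z],\qquad m(c)=\mathrm E_z\bar F_c(z).$$

We regard $F_u$ and $\bar F_c$ as functions of $R$ independent bits of mean $\beta t$. The influence $\mathrm{Inf}_i$ of such a function is its expected variance when only bit $i$ varies.

Note that $\mathrm E\,m=\mathrm Ef(A)$. The next lemma is what makes the single global cardinality constraint hold separately for almost every $c$.

LEMMA 3. $\mathrm{Var}\ m\leqslant\beta t$.

*Proof.* Let $K_{\tilde z}(c)=\mathrm E[f(A)\mid c,\tilde z]$, so that $m=\mathrm E_{\tilde z}K_{\tilde z}$. Consider the orthogonal (Efron–Stein) decomposition of functions of $c$ into components indexed by $I\subset\{1,\dots,R\}$.

The function $K_{\tilde z}$ depends only on the $c_i$ with $\tilde z_i=1$. So its component $K^I_{\tilde z}$ vanishes unless $\tilde z_i=1$ for all $i\in I$. For $I\neq\emptyset$ this event has probability at most $\beta t$, and the Cauchy–Schwarz inequality gives

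$$\|m^I\|^2\leqslant\beta t\ \mathrm E_{\tilde z}\|K^I_{\tilde z}\|^2 .$$

Sum over $I\neq\emptyset$ and use $\|K_{\tilde z}\|\leqslant1$. □

LEMMA 4. *In the NO case, for every $\tau\in(0,1)$,*

$$\Pr_c\big[\max_i\mathrm{Inf}_i(\bar F_c)>\tau\big]\leqslant C\eta ,$$

*where $C$ depends only on $\beta,\epsilon,\tau$.*

*Proof.* The function $F_u$ arises from a $[0,1]$-valued function by resampling each bit with probability $\epsilon$. This multiplies its degree-$d$ part by $(1-\epsilon)^d$, so

$$\sum_i\mathrm{Inf}_i(F_u)\leqslant\max_d\ d(1-\epsilon)^{2d}\leqslant1/\epsilon .$$

Hence the list $L(u)=\{i:\mathrm{Inf}_i(F_u)\geqslant\tau/2\}$ has at most $\ell:=2/(\epsilon\tau)$ elements. Because $f$ sees only a multiset, permuting the entries of $u$ permutes $L(u)$ in the same way.

Let $q_i(c)=\Pr[i\in L(u)\mid c]$. Influences are convex and at most 1, so $\mathrm{Inf}_i(\bar F_c)\leqslant\tau/2+q_i(c)$. By Markov's inequality and symmetry,

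$$\Pr_c\big[\max_i\mathrm{Inf}_i(\bar F_c)>\tau\big]\leqslant\frac{4R}{\tau^2}\ \mathrm E\,q_1(c)^2. \tag{1}$$

Fix $c_2,\dots,c_R$, and for $a\in U$ let

$$g(a)=\Pr[1\in L(a,u_2,\dots,u_R)] .$$

Then $q_1(c)=(Pg)(c_1)$.

To bound the mean of $g$, take $u_1$ uniform. Let $I$ consist of 1 and of those $i\geqslant2$ whose step of $P$ was a jump of $J$. Condition on $I$ and on the entries of $u$ outside $I$. The entries inside $I$ are then independent and uniform, so by symmetry $1\in L(u)$ with probability at most $\ell/|I|$. Since $|I|-1$ is binomial with parameters $R-1$ and $\epsilon$,

$$\mathrm E\,g\leqslant\ell\cdot\frac{1-(1-\epsilon)^R}{\epsilon R}\leqslant M\delta,\qquad M:=\lceil\ell/\epsilon\rceil .$$

The function $Pg$ also takes values in $[0,1]$ and has the same mean as $g$. Lemma 2 yields

$$\|Pg\|^2=\langle g,P(Pg)\rangle\leqslant\langle g,H(Pg)\rangle+(\mathrm E\,g)^2\leqslant9M^2\eta\delta+M^2\delta^2\leqslant45M^2\eta\delta .$$

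This holds for every choice of $c_2,\dots,c_R$. Substituting it in (1) and using $R\delta\leqslant2/\beta$ proves the lemma with $C=360M^2/(\beta\tau^2)$. □

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For standard normal $X,Y$ with correlation $\rho$, define

$$\Gamma_\rho(x,y)=\Pr[X\leqslant\Phi^{-1}(x),\ Y\leqslant\Phi^{-1}(y)] .$$

This is jointly continuous in $(\rho,x,y)$. It is non-decreasing and 1-Lipschitz in each of $x$ and $y$. We use the following case of Theorem 1.14 of Mossel (2010).

*Let $\nu$ be a distribution on $\{0,1\}^2$ with four positive atoms and correlation coefficient $\rho'\geqslant0$. For every $\gamma>0$ there is $\tau>0$, independent of $R$, such that any $F^1,F^2:\{0,1\}^R\to[0,1]$ with all influences at most $\tau$ satisfy*

$$\mathrm E_{\nu^{\otimes R}}\,F^1(z^1)F^2(z^2)\leqslant\Gamma_{\rho'}(\mathrm EF^1,\mathrm EF^2)+\gamma. \tag{2}$$

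We can now state the gap on which both hardness results rest. For disjoint node sets $V_1,V_2$, write $x_j(S)=|S\cap V_j|/|V_j|$.

LEMMA 5. *Assume SSEH. Fix reals $0<s\leqslant\min(t_1,t_2)$ and $a_1,a_2>0$ with $a_1+a_2\leqslant1$. Put $\rho=s/\sqrt{t_1t_2}$, and let $\gamma>0$.*

*Consider graphs of total weight 1 on an even number $n$ of nodes, in which every edge joins $V_1$ to $V_2$, every node of $V_j$ has weighted degree $1/|V_j|$, and $\big||V_j|/n-a_j\big|\leqslant\gamma$. For such graphs it is NP-hard to distinguish the following cases.*

*(a) Some $S\subset V_1\cup V_2$ has $|x_j(S)-e^{-t_j}|\leqslant\gamma$ for $j=1,2$, and $w(S)\geqslant e^{s-t_1-t_2}-\gamma$.*

*(b) Every $S\subset V$ has $w(S)\leqslant\Gamma_\rho(x_1(S),x_2(S))+\gamma$.*

*Proof.* By continuity we may assume that the parameters are rational and that $s<\min(t_1,t_2)$.

*The graph.* Each probability $\Pr[A_j=A]$ is an integer multiple of $(D|U|)^{-R}$, where $D$ is a common denominator of $\beta t_1$ and $\beta t_2$. So there is an even $n=O(|U|^R)$ for which all the numbers $a_jn\Pr[A_j=A]$ are integers. Let $V_j$ contain that many copies of each multiset $A$, and let the remaining $(1-a_1-a_2)n$ nodes be isolated.

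Spread the weight $\Pr[A_1=A,\ A_2=B]$ evenly over the pairs formed by a copy of $A$ in $V_1$ and a copy of $B$ in $V_2$. The degrees are then as claimed. Since $R$ is a constant, the construction takes polynomial time.

Given $S$, let $f_j(A)$ be the fraction of the copies of $A$ in $V_j$ that belong to $S$. Then

$$x_j(S)=\mathrm Ef_j(A_j),\qquad w(S)=\mathrm Ef_1(A_1)f_2(A_2).$$

*The parameters.* The correlation coefficient of $\nu$ is

$$\rho'=\frac{s-\beta t_1t_2}{\sqrt{t_1t_2(1-\beta t_1)(1-\beta t_2)}} ,$$

which tends to $\rho$ as $\beta\to0$. We choose the parameters in three steps.

1. Take $\beta,\epsilon$ so small that the errors in Lemma 1 are at most $\gamma$ for all small $\eta$, that $\rho'>0$, and that
$$\sup|\Gamma_{\rho'}-\Gamma_\rho|+\sqrt{\beta t_1}+\sqrt{\beta t_2}\leqslant\gamma/3 .$$
2. Take $\tau$ so that (2) holds with error $\gamma/3$.
3. Take $\eta$ small enough for Lemma 1 and such that $2C\eta\leqslant\gamma/3$.

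SSEH then supplies $\delta$, and hence $R$.

*The YES case.* Let $S$ consist of all copies of the multisets that miss $T$. Lemma 1 gives (a).

*The NO case.* Given $c,z^1,z^2$, the multisets $A_1$ and $A_2$ are independent. Therefore

$$w(S)=\mathrm E_c\,\mathrm E_{\nu^{\otimes R}}\ \bar F^1_c(z^1)\bar F^2_c(z^2).$$

By Lemma 4, inequality (2) applies to all but a $2C\eta$ fraction of the $c$. Thus

$$w(S)\leqslant\mathrm E_c\,\Gamma_{\rho'}(m_1(c),m_2(c))+2\gamma/3 .$$

Lemma 3 gives $\mathrm E|m_j-x_j(S)|\leqslant\sqrt{\beta t_j}$, and (b) follows from the Lipschitz property. □

In the next two sections $o(1)$ denotes a term that tends to zero with $\gamma$, and we use

$$\rho=\tfrac45,\qquad\sigma=\sqrt{1-\rho^2}=\tfrac35,\qquad\theta=\arccos\rho=0.643501\ldots$$

## 4. Hardness of (CGBP)

In the graphs of Lemma 5, the weight of the edges leaving $S$ is

$$\mathrm{cut}(S)=x_1(S)+x_2(S)-2w(S). \tag{3}$$

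The following bound on its Gaussian counterpart restricts only one of the two sides.

LEMMA 6. *If $|\Phi^{-1}(y)|\leqslant\rho b$, then for every $x\in[0,1]$,*

$$x+y-2\Gamma_\rho(x,y)\geqslant B(b):=\frac{e^{-b^2/2}}{\pi}\Big(\theta+\frac{b^2}{2}(\theta-\rho\sigma)\Big).$$

*Proof.* The function $B$ is even and decreases with $b^2$, so we may assume $\Phi^{-1}(y)=\rho b$. Write $Y=\rho X+\sigma Z$, with $X,Z$ independent and standard normal.

The left side is the probability that exactly one of the events $X\leqslant\Phi^{-1}(x)$ and $Y\leqslant\rho b$ occurs. Given $X$, the first event is decided and the second has probability $\Phi(\rho(b-X)/\sigma)$. So the left side is at least

$$\mathrm E\,\Phi(-\rho|X-b|/\sigma)=\Pr[\sigma Z\geqslant\rho|X-b|].$$

Let $W$ be the event $\sigma Z\geqslant\rho|X|$, a cone of half-angle $\theta$ about the $Z$-axis. Polar coordinates give $\Pr[W]=\theta/\pi$ and $\mathrm E[X^21_W]=(\theta-\rho\sigma)/\pi$. Shifting $X$ by $b$ and using the symmetry of $W$, we get

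$$\Pr[\sigma Z\geqslant\rho|X-b|]=e^{-b^2/2}\,\mathrm E[\cosh(bX)1_W].$$

The inequality $\cosh v\geqslant1+v^2/2$ completes the proof. □

This gives our first main result.

THEOREM 1. *Assume SSEH. It is NP-hard to approximate the complement of MIN-BISECTION within 0.907, even on edge-weighted bipartite graphs.*

*Proof.* Let $p=\Phi(1/4)=0.598706\ldots$ Apply Lemma 5 with

$$t_2=-\ln p,\qquad t_1=\Big(\frac{15}{16}\Big)^2t_2,\qquad s=\frac34t_2,\qquad a_2=\frac{1/2-a_1e^{-t_1}}{p},$$

where $a_1$ is a small positive constant. Then $\rho=4/5$, and $a_1+a_2\leqslant1$ because $p>1/2$.

In case (a), the set $S$ has $(1/2+o(1))n$ nodes. Every node has degree $O(1/n)$, so $S$ can be made a bisection while changing the cut by $o(1)$. By (3), this bisection has cut weight at most

$$p^{225/256}+p-2p^{289/256}+o(1).$$

Here $p^{225/256}<0.63708$, $p<0.59871$ and $p^{289/256}>0.56039$. Hence $w^*>0.88499$ for small $\gamma$.

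In case (b), let $S$ be any bisection. Neither side holds more than $n/2$ nodes of $V_2$, so

$$\max\{x_2(S),1-x_2(S)\}\leqslant\frac1{2a_2}+o(1).$$

The right side tends to $p$ as $a_1$ and $\gamma$ tend to zero. So Lemma 6 applies to $y=x_2(S)$ with $b$ arbitrarily close to $5/16$. We have

$$B(5/16)>\frac{0.952344\times0.651484}{\pi}>0.19749 .$$

By (3), every bisection cuts more than $0.19748$ once $a_1$ and $\gamma$ are small. Hence $w^*<0.80252$.

Finally, $0.80252/0.88499<0.907$. □

## 5. Hardness of (DSP)

For (DSP) a solution may trade nodes of $V_1$ for nodes of $V_2$. We will choose the sizes of the two sides so that no such trade helps.

Differentiating the definition of $\Gamma_\rho$ at $x=\Phi(h)$, $y=\Phi(k)$ gives

$$\frac{\partial\Gamma_\rho}{\partial x}=\Phi\Big(\frac{k-\rho h}{\sigma}\Big),\qquad\frac{\partial\Gamma_\rho}{\partial y}=\Phi\Big(\frac{h-\rho k}{\sigma}\Big). \tag{4}$$

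LEMMA 7. *Let $(d_1,d_2)$ be the gradient of $\Gamma_\rho$ at $(x_0,y_0)\in(0,1)^2$. If $(x,y)\in[0,1]^2$ and $d_1x+d_2y\leqslant d_1x_0+d_2y_0$, then $\Gamma_\rho(x,y)\leqslant\Gamma_\rho(x_0,y_0)$.*

*Proof.* By monotonicity we may move $(x,y)$ towards $(1,1)$ until the constraint is tight. By (4), the two pure second derivatives of $\Gamma_\rho$ are negative and the mixed one is positive. So $\Gamma_\rho$ is concave along every line of direction $(d_2,-d_1)$. Along the line through $(x_0,y_0)$, its derivative vanishes at $(x_0,y_0)$, which is therefore a maximizer. □

We next bound $\Gamma_\rho$ in a form that can be checked by hand. The decomposition into triangles is classical (Nicholson, 1943).

LEMMA 8. *Let $h<0<k$, $v_1=(k-\rho h)/\sigma$ and $v_2=(\rho k-h)/\sigma$. Then*

$$\Gamma_\rho(\Phi(h),\Phi(k))\leqslant\frac{\Phi(h)+\Phi(k)}2-\frac\theta{2\pi}-Q(|h|,v_1)-Q(k,v_2),$$

*where $Q(u,v)=\dfrac{uv}{4\pi}\exp\Big(-\dfrac{u^2}4-\dfrac{v^2}{12}\Big)$.*

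*Proof.* Let $\psi(\lambda)=\Gamma_\rho(\Phi(\lambda h),\Phi(\lambda k))$. Then $\psi(0)=1/2-\theta/(2\pi)$, and by (4),

$$\psi'(\lambda)=h\varphi(\lambda h)\Phi(\lambda v_1)+k\varphi(\lambda k)\Phi(-\lambda v_2).$$

Integrating over $[0,1]$ gives the stated formula with equality, but with $Q(u,v)$ replaced by

$$\int_0^1u\,\varphi(\lambda u)\Big(\Phi(\lambda v)-\frac12\Big)d\lambda .$$

This integral is the standard Gaussian measure of the triangle with corners $(0,0)$, $(u,0)$ and $(u,v)$. The triangle has area $uv/2$, and the squared distance to the origin has mean $u^2/2+v^2/6$ over it. By Jensen's inequality its measure is at least $Q(u,v)$. □

The second main result follows.

THEOREM 2. *Assume SSEH. It is NP-hard to approximate DENSE-$n/2$-SUBGRAPH within 0.904, even on edge-weighted bipartite graphs.*

*Proof.* Take $h=-0.108$ and $k=0.2685$, so that $v_1=0.5915$ and $v_2=0.538$. Put

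$$x_0=\Phi(h)=0.456997\ldots,\qquad y_0=\Phi(k)=0.605842\ldots$$

By (4), the gradient of $\Gamma_\rho$ at $(x_0,y_0)$ is

$$d_1=\Phi(v_1)=0.7229\ldots,\qquad d_2=\Phi(-v_2)=0.2952\ldots$$

Apply Lemma 5 with

$$t_1=-\ln x_0,\qquad s=t_2=\frac{16}{25}t_1,\qquad a_j=\frac{d_j}{2(d_1x_0+d_2y_0)} .$$

Then $\rho=4/5$ and $a_1x_0+a_2y_0=1/2$. The requirement $a_1+a_2\leqslant1$ holds because

$$d_1(1/2-x_0)<0.0311<0.0312<d_2(y_0-1/2).$$

In case (a), we have $e^{-t_1}=x_0$ and $e^{-t_2}=x_0^{16/25}<0.60583<y_0$. So $|S|\leqslant n/2$ for small $\gamma$, and we may add arbitrary nodes until $|S|=n/2$. Since $s=t_2$,

$$w^*\geqslant x_0-\gamma .$$

In case (b), every $S$ with $|S|=n/2$ satisfies $a_1x_1(S)+a_2x_2(S)\leqslant1/2+o(1)$. Lemma 7 and the Lipschitz property give

$$w^*\leqslant\Gamma_\rho(x_0,y_0)+o(1).$$

We have $\theta/(2\pi)>0.102416$, $Q(0.108,0.5915)>0.004923$ and $Q(0.2685,0.538)>0.011020$. Hence, by Lemma 8,

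$$\Gamma_\rho(x_0,y_0)<0.531421-0.102416-0.004923-0.011020=0.413062 .$$

Finally, $0.413062/0.456997<0.9039$. □

REMARK. Our constants exceed the MAX-CUT constant 0.8786 because the planted set is less stable than the soundness parameter $\rho$ would allow. For $t_1=t_2=\ln2$, its indicator has correlation $2^\rho-1$ across a random edge, which is less than $\rho$. We do not know whether another reduction can avoid this loss.

## 6. The SDP relaxations of (CGBP) and (DSP)

The relaxations of Ye and Zhang (2003) meet their limits earlier, and no hypothesis is needed to see this. In vector form, they ask for unit vectors $v_0,v_1,\dots,v_n$ with $\sum_{i\geqslant1}v_i=0$. With $X_{ij}=\langle v_i,v_j\rangle$, they maximize

$$w_{SD}=\frac12\sum_{0<i<j}w_{ij}(1+X_{ij})\qquad\text{or}\qquad w_{SD}=\frac14\sum_{0<i<j}w_{ij}(1+X_{0i}+X_{0j}+X_{ij})$$

for (CGBP) and (DSP), respectively.

For (DSP), their basic program (9) and their strengthened program (17) both have this form. The constraint $\sum_{i,j\geqslant1}X_{ij}=0$ says that $\sum_{i\geqslant1}v_i=0$, which already implies the added constraint $\sum_{j\geqslant1}X_{0j}=0$. Their improvement from 0.519 to 0.586 is thus due to the analysis alone.

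The first of the two examples below is folklore.

THEOREM 3. *The infimum of $w^*/w_{SD}$ is at most $5/6$ for (CGBP) and at most $2(\sqrt2-1)<0.8285$ for (DSP), even on unweighted graphs.*

*Proof.* For (CGBP), take three disjoint cliques of even size $r$. Give them three coplanar unit vectors at angles of $120^\circ$. Then $w_{SD}=3r(r-1)/2$.

A bisection that takes $s_1,s_2,s_3$ nodes from the cliques cuts $\sum_is_i(r-s_i)$ edges. This function is concave, so on the polytope $0\leqslant s_i\leqslant r$, $\sum_is_i=3r/2$ it is minimized at a vertex. The vertices are the permutations of $(r,r/2,0)$, where the value is $r^2/4$. Hence

$$\frac{w^*}{w_{SD}}\leqslant1-\frac{r}{6(r-1)}<\frac56 .$$

For (DSP), take two disjoint stars with $r$ leaves each. Any $n/2=r+1$ nodes induce a forest, so $w^*\leqslant r$.

Let $e$ be a unit vector orthogonal to $v_0$, and let $\xi=1/(\sqrt2\,r)$. Use the plus sign for one star and the minus sign for the other. Assign $(v_0\pm e)/\sqrt2$ to the center and $-\xi v_0\pm\sqrt{1-\xi^2}\,e$ to the leaves. These vectors sum to zero. As $r\to\infty$, each of the $2r$ edges contributes $(1+\sqrt2)/4-O(1/r)$. The ratio is therefore at most

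$$\frac{2}{1+\sqrt2}+O(1/r)=2(\sqrt2-1)+O(1/r). \qquad\square$$
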